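# Context Length Sets the Communication Exponent of Streaming Federated Next-Token Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In streaming federated learning (SFL), $K$ clients train a common model over $R$ rounds, each round using fresh data. For linear next-token prediction on Markovian streams, Kavian et al. (2026a) bound the expected margin generalization gap by a quantity that grows as $\sqrt R$, with the context length $\rho$ appearing as a prefactor. We determine the worst-case gap over non-expansive local updates and find that $\rho$ appears in the exponent. When the logits have Euclidean norm of the order of the margin, the gap grows as $R^{\rho/(2\rho+2)}$ until it reaches the centralized rate. For each fixed $\rho$, and for large enough models and samples, our upper and lower bounds agree up to logarithmic factors. With a common source, the advantage over centralized learning therefore lasts for $K^{1+2/\rho}$ rounds. When the logits are bounded only entrywise, the exponent is still $1/4$ for $\rho=1$, but it is $1/2$ for every $\rho\ge2$. The upper bound uses a gap in the token frequencies of each context. The lower bound uses a recursive form of rounding by spherical cubes.

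## 1. Introduction

A client with a fixed supply of streaming data can send many updates computed from small batches, or a few computed from large ones. Several analyses suggest that the first choice generalizes worse. The one closest to language modeling is that of Kavian et al. (2026a). There, each of $K$ clients observes $N$ Markovian trajectories of length $T$ with mixing parameter $\tau$, and the clients train a linear next-token predictor (LNTP) of Frobenius norm at most $C$. For non-expansive local updates satisfying two further technical assumptions, their bound on the expected gap at margin $\theta$ is, up to logarithms,

$$\frac{C^2\rho^2}{\theta^2}\sqrt{\frac{\tau R}{K^2NT}}. \tag{1}$$

The factor $\sqrt R/K$ underlies both the communication–generalization tradeoff and the distributed advantage that they report. It also appears for federated support vector machines (Sefidgaran et al., 2024). It comes from charging each client and round separately for the information it may leave in the final model.

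These charges need not be realizable together. A prediction whose margin lies between $-\theta/2$ and $\theta/2$ contributes negatively to the margin gap. An algorithm that overfits must therefore move predictions across this band while leaving almost none inside it, although each batch moves the model only slightly. How well it can do so depends on how many parameters take part in one prediction, and hence on the context length.

We make this dependence exact. Suppose the clients form $G$ equal groups, each with its own source. For logits bounded in Euclidean norm, and in the regime of Corollary 4, the worst-case gap is

$$\widetilde\Theta\left(\frac C\theta\sqrt{\frac{\tau}{KNT}}\;\min\left\{1,\ \sqrt{\frac RK}\Big(\frac{G}{KR}\Big)^{\frac1{2\rho+2}}\right\}\right). \tag{2}$$

This rate and its entrywise counterpart lead to four conclusions.

- *The communication exponent*: The gap grows as $R^{1/4},R^{1/3},R^{3/8},\dots$ for $\rho=1,2,3,\dots$. The factor $\sqrt R$ can be improved for every context length, but not by one power common to all of them.
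- *The distributed advantage*: It lasts until $R=K(K^2/G)^{1/\rho}$, whereas the factor $\sqrt R/K$ guarantees it only until $R=K$.
- *Memory and heterogeneity*: The factor $\sqrt\tau$ is necessary, and $G$ distinct sources cost a factor $G^{1/(2\rho+2)}$.
- *The norm on the logits*: Under the entrywise bound assumed by Kavian et al., the exponent jumps from $1/4$ to $1/2$ between $\rho=1$ and $\rho=2$.

## 2. Related Prior Art

Sefidgaran et al. (2022) showed that averaging $K$ support vector machines gives a margin bound proportional to $1/K$, up to logarithms. Sefidgaran et al. (2024) extended this to several rounds. Kavian et al. (2026b) treated centralized next-token prediction on Markovian data, using the model of Yüksel and Flammarion (2025), and Kavian et al. (2026a) combined the two settings. The margin bounds in these works are upper bounds. For centralized halfspaces, tight margin bounds are known (Grønlund et al., 2020; Larsen and Schalburg, 2025), but they involve no stability constraint. We know of no earlier result in which the context length, or the sparsity of the features, determines the exponent of $R$.

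The stability of non-expansive updates is standard (Hardt et al., 2016). Liu et al. (2017) used stability to localize a model around its mean. Our upper bound telescopes conditional expectations over dyadic sets of batches, a device taken from Bousquet et al. (2020). Each increment is controlled by the information inequality of Russo and Zou (2016) and Xu and Raginsky (2017), together with a spacing argument in the tradition of Yu (1994). The new step is to cut each context at a gap in its token frequencies, which makes all the increments small at once.

Our lower bound draws on the spherical cubes of Kindler et al. (2008). They showed that rounding many coordinates jointly gives an instability governed by Euclidean distance. Hopkins et al. (2024) connected such roundings to replicable learning. We implement one rounding step by Poisson sampling, as in Li and El Gamal (2018). The new step is to round the reliability of each rounding in turn, once per context position.

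## 3. Notation and Problem Setup

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\mathsf H$ for entropy, $\pi\phi$ for $\int\phi\,d\pi$, and $\operatorname{clip}$ for projection onto $[0,1]$. The letter $c$ and the symbols $\lesssim,\gtrsim$ stand for positive constants that depend only on $\rho$.

### 3.2 Data Generation Process

A trajectory consists of tokens $X_1,\dots,X_T\in[d]$, preceded by a prompt $X_{1-\rho},\dots,X_0$ that may contain the empty token $\varnothing$. The history states $Z_t=(X_t,\dots,X_{t-\rho+1})$ form a Markov chain, whose transitions may depend on $t$.

Let $\bar d(s)$ be the largest total variation distance between the laws of $Z_{t+s}$ given two possible values of $Z_t$, with $\bar d(s)=0$ for $s>T$. Put $\tilde\tau(\delta)=\min\{s\ge1:\bar d(s)\le\delta\}$. We assume that every source satisfies

$$\inf_{0<\delta<1}\tilde\tau(\delta)\Big(\frac{2-\delta}{1-\delta}\Big)^2\le\tau .$$

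The left side is the history-state mixing parameter of Kavian et al. (2026a).

A *window* $z=(x_1,\dots,x_\rho;y)$ lists a target $y$ and the token $x_i$ at each lag $i$. A model $W\in\mathbb R^{d\times\rho d}$ has one column $W[\cdot\,;i,a]$ for each lag $i$ and token $a\in[d]$. Its logits and margin are

$$g_W(x)=\sum_{i:\,x_i\ne\varnothing}W[\cdot\,;i,x_i],\qquad \eta_W(z)=g_W(x)_y-\max_{y'\ne y}g_W(x)_{y'} .$$

For $p\in\{2,\infty\}$, let $\mathcal W_p$ be the set of models with $\|W\|\le C$ whose columns have $\ell_p$ norm at most $B$. Up to a factor $\rho$, this is the same as bounding the logits in $\ell_p$. Thus $\mathcal W_\infty$ corresponds to Assumptions 1 and 2 of Kavian et al. (2026a). The Euclidean column bound holds, for example, when each lag matrix has spectral norm at most $B$.

### 3.3 Streaming FL

In round $r$, client $k$ receives a *block* $S_{k,r}$ of $N_R=N/R$ trajectories from its source. All trajectories are independent. The clients form $G$ groups of equal size, and clients in a group share a source. The choice $G=K$ imposes no restriction. The models evolve by

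$$W_k^{(r)}=\mathcal A_{k,r}\big(S_{k,r},\overline W^{(r-1)}\big),\qquad \overline W^{(r)}=\frac1K\sum_{k}W_k^{(r)} .$$

The initial model and any internal randomness are independent of the data.

**Assumption 1 (Non-expansive updates).** For every block and every value of the internal randomness, $\mathcal A_{k,r}(S_{k,r},\cdot)$ is a 1-Lipschitz map from $\mathcal W_p$ to itself.

This is Assumption 3 of Kavian et al. (2026a) with contraction factor one. We do not impose their Assumptions 4 and 5, which require a first-order expansion of the updates and a correspondingly large $K$.

### 3.4 Generalization Gap

For a set $H$ of blocks, let $\hat\pi_H$ be the empirical law of their windows, and let $\pi_H=\mathbb E\hat\pi_H$. The margin gap of $W=\overline W^{(R)}$, as defined by Kavian et al., equals

$$\operatorname{gen}_\theta=\frac1{KR}\sum_{\text{blocks }b}\Big[\hat\pi_b(\eta_W\ge\theta/2)-\pi_b(\eta_W\ge-\theta/2)\Big].$$

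Let $\mathrm{Gap}_p$ be the supremum of $\mathbb E\operatorname{gen}_\theta$ over all sources and algorithms as above. Composing with the projection onto $\mathcal W_2$ shows that $\mathrm{Gap}_2\le\mathrm{Gap}_\infty$. We abbreviate

$$D=\Big(\frac{C}{K\theta}\Big)^2,\quad n=\frac{NT}{R\tau},\quad M=\frac{KR}G,\quad \lambda=M^{\frac1{\rho+1}},\quad \varepsilon=\frac C\theta\sqrt{\frac\tau{KNT}},\quad \Lambda=\log(3\rho dKNT).$$

One block can move about $D$ weights by $\theta$, and it holds about $n$ effectively independent samples. Each group has $M$ blocks. The quantity $\varepsilon$ is the centralized rate, and $D/n=(R/K)\varepsilon^2$.

## 4. Bounds on the Generalization Gap

### 4.1 Block-by-block bound

We first record what the standard arguments give. The next statement is the LNTP analogue of the known bounds for support vector machines.

**Proposition 1.** *If $D\le1/(16\rho)$, then $\mathrm{Gap}_\infty\le0$. In all cases,*
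$$\mathrm{Gap}_\infty\lesssim\Lambda\min\{1,\sqrt{R/K}\}\,\varepsilon .$$

It is proved in Appendix A.

### 4.2 Context-dependent bound

**Theorem 2.** *For all values of the parameters,*
$$\mathrm{Gap}_2\lesssim\Lambda^2\Big(1+\frac B\theta\Big)\sqrt{\frac{D}{\lambda n}}+\Lambda^4\frac Dn .$$
*If $\rho=1$, the same bound holds for $\mathrm{Gap}_\infty$, without the factor $1+B/\theta$.*

Appendix B contains the full argument.

*Proof sketch.* Divide the frequencies between $1/(DM)$ and $1/D$ into $\rho+1$ intervals of ratio $\lambda$. A window reads at most $\rho$ columns, so one interval contains none of their frequencies. The columns above this interval are few, and hence cheap to describe. The columns below it are rarely read, so changing them affects few predictions outside the margin band. We average the model over sets of $1,2,4,\dots$ blocks. At every scale, the product of description length and disagreement probability gains a factor $\lambda$. The predictions inside the band are paid for by their own negative contribution to the gap.

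## 5. Lower Bounds for Next-Token Prediction

Throughout this section we assume
$$R\ge2,\qquad B\ge3\theta,\qquad 24\rho\le\tau\le T,\qquad d\ge(KNT)^{A_0},$$
where $A_0$ is a large enough absolute constant.

### 5.1 Logits bounded in Euclidean norm

**Theorem 3.** *There is a constant $A=A(\rho)$ such that, if $A\lambda\log(KNT)\le D\le n$, then*
$$\mathrm{Gap}_2\gtrsim\psi\,\varepsilon,\qquad\text{where }\ \psi=\min\Big\{1,\sqrt{\frac{R}{K\lambda}}\Big\}.$$
*The bound is attained by a deterministic algorithm in which every local update is one projected gradient step on a smooth convex objective.*

The construction occupies Appendices C and D.

*Proof sketch.* The source repeatedly spells out a random root-to-leaf path in a forest with $\rho$ levels and branching factor about $\lambda$. Each node has a gate in $[0,1]$. The prediction is correct when all gates on the path equal one, and the algorithm favors leaves that are over-represented in the sample.

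Gates below the roots vary gradually with the data, which costs little in Euclidean norm. While a gate is fractional, one of its ancestors is closed, so no prediction enters the band. Only the root gates jump. This lets the algorithm fit about $D\lambda^\rho$ leaves within the stability budget, and the resulting gap is of order $\sqrt{D\lambda^\rho/(Mn)}$.

Since $\sqrt{D/(\lambda n)}=\sqrt{R/(K\lambda)}\,\varepsilon$, the three results combine to give (2).

**Corollary 4.** *If in addition $B\lesssim\theta$ and $A\lambda\log(KNT)\le D\le n/(\lambda\Lambda^4)$, then*
$$\psi\,\varepsilon\ \lesssim\ \mathrm{Gap}_2\ \lesssim\ \Lambda^2\psi\,\varepsilon .$$
*For $\rho=1$, the same holds for $\mathrm{Gap}_\infty$, with no upper limit on $B$.*

For any $K$, $G$ and $R\ge2$, the conditions on $D$ are met by taking first $C$ and then $N$ large, with $d$ polynomial in $KNT$.

### 5.2 Logits bounded entrywise

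**Theorem 5.** *Let $\rho\ge2$ and $0<\delta\le1$. There are constants $A',c'>0$, depending only on $\rho$ and $\delta$, such that if $A'\log^2(KNT)\le D\le n$, then*
$$\mathrm{Gap}_\infty\ge c'K^{-\delta}\min\{1,\sqrt{R/K}\}\,\varepsilon .$$
*This holds even when all clients share one source.*

*Proof sketch.* An entrywise bound allows one column to store all the gates, each as the logit of a separate competing token. The maximum in the definition of the margin then reads an arbitrarily long path from only two lags. We use a forest with constant branching factor and logarithmic height. The details are in Appendix D.

Proposition 1 is thus optimal up to $K^\delta\Lambda$ for $\rho\ge2$, and the Euclidean column bound in Theorem 2 cannot be dropped.

## 6. Application

### 6.1 Advantage of distributed processing

We have $\psi<1$ exactly when $R<R^\star=K(K^2/G)^{1/\rho}$. Clients with a common source keep a worst-case advantage for $K^{1+2/\rho}$ rounds, up to logarithms. For a bigram model this is $K^3$ rounds. Beyond $R^\star$, further communication does not change the order of the worst-case gap.

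### 6.2 Effect of communication

Before this saturation, the exponent of $R$ is as follows.

| Bound on the logits | $\rho=1$ | $\rho=2$ | $\rho=3$ | $\rho\ge2$ |
|---|---|---|---|---|
| Euclidean | $1/4$ | $1/3$ | $3/8$ | $\rho/(2\rho+2)$ |
| Entrywise | $1/4$ | $1/2$ | $1/2$ | $1/2$ |

The entries $1/2$ hold up to the factor $K^{-\delta}$ in Theorem 5.

### 6.3 Effect of memory and heterogeneity

For $R\le R^\star$, the rate (2) reads
$$\frac C\theta\sqrt{\frac\tau{NT}}\;R^{\frac\rho{2\rho+2}}\,G^{\frac1{2\rho+2}}\,K^{-1-\frac1{2\rho+2}} .$$
The memory of the source only rescales the sample size, while the memory of the predictor changes the exponents. The benefit of a shared source is largest for short contexts.

### 6.4 Scope of the results

The lower bounds concern the worst algorithm satisfying Assumption 1. Their objectives are built for the purpose and depend on the client, round and block. We do not claim that cross-entropy SGD attains these rates, or that the examples satisfy Assumptions 4 and 5 of Kavian et al. (2026a). The exact rate under those extra assumptions remains open, as do the rate for self-attention and the sharp dependence of the constants on $\rho$.

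Our examples use a nonempty prompt. With an empty prompt, the first window has margin zero under every model, and the lower bounds hold after subtracting $1/T$.

# Appendices

Appendices A and B prove the upper bounds. Appendix C develops two tools for the lower bounds, which are proved in Appendix D.

## A. Preliminaries and Proof of Proposition 1

**Stability.** Replacing one block moves one local model by at most $2C$, and so moves that round's average by at most $2C/K$. Later rounds are 1-Lipschitz, so $W$ also moves by at most $2C/K$. Let $W_H$ be the conditional expectation of $W$ given the blocks outside $H$, the initial model and the internal randomness. The Efron–Stein inequality, applied entrywise, gives
$$\mathbb E\|W-W_H\|^2\le4|H|D\theta^2. \tag{3}$$

**Quantization.** Put $\kappa=\theta/(16\rho)$, and let $Q$ round each entry toward zero to a multiple of $\kappa$. If two models differ by at most $\kappa$ in every entry of the columns read by a window, then their margins on it differ by at most $\theta/8$. For a random matrix $\Delta$,
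$$\mathsf H(Q(\Delta))\le1+c\Lambda\,\mathbb E\|\Delta\|^2/\theta^2. \tag{4}$$
Indeed, with $P=\rho d^2$, the weights $(2P+1)^{-\|\omega\|_1}$ on $\mathbb Z^P$ sum to $(1+1/P)^P\le e$. Hence $\mathsf H(\omega)\le1+\log(2P+1)\,\mathbb E\|\omega\|_1$. For $\omega=Q(\Delta)/\kappa$ we have $\|\omega\|_1\le\|\omega\|^2\le\|\Delta\|^2/\kappa^2$.

**Lemma 6.** *Let $H$ be a set of $h$ blocks. Let $(\phi_\omega)$ be a countable family of $[-1,1]$-valued functions of a window, possibly random but independent of these blocks. Let $\omega$ be any random index, and put $u=1+\mathsf H(\omega)$. Then, for $0<\alpha\le1$,*
$$\mathbb E(\hat\pi_H-\pi_H)\phi_\omega\le\alpha\,\mathbb E\pi_H|\phi_\omega|+\frac{c\Lambda u}{\alpha hn}.$$
*In particular, the left side is $\lesssim\sqrt{\Lambda u/(hn)}$.*

*Proof.* Choose $\delta$ with $\tilde\tau(\delta)(2-\delta)^2/(1-\delta)^2\le4\tau$. Since $(2-\delta)^2\ge4(1-\delta)$, we have $\tilde\tau(\delta)\le(1-\delta)\tau$. Submultiplicativity of $\bar d$ gives $\bar d(s)\le\delta^{\lfloor s/\tilde\tau(\delta)\rfloor}\le e^{1-s/\tau}$. So there is an integer $s\lesssim\tau\Lambda$ with $\bar d(s-1)\le1/(KNT)$.

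Fix a function $\phi$, and let $\phi_t$ be its value on the $t$-th window of a trajectory. This is a function of $(Z_{t-1},Z_t)$. Using $e^x\le1+x+x^2$ on $[-1,1]$, we obtain for $t>s$
$$\mathbb E[e^{\alpha\phi_t}\mid Z_0,\dots,Z_{t-s}]\le\exp\Big(\alpha\mathbb E\phi_t+\alpha^2\mathbb E|\phi_t|+\frac e{KNT}\Big).$$
For $t\le s$, the same bound holds without conditioning. Multiply these bounds along each residue class modulo $s$, and apply Hölder's inequality across the $s$ classes. Then multiply over the $hN_R\le KN$ trajectories. This gives $\log\mathbb Ee^{Y_\phi}\le e$, where
$$Y_\phi=\frac{\alpha hN_RT}{s}\Big[(\hat\pi_H-\pi_H)\phi-\alpha\pi_H|\phi|\Big].$$

Given the family, the mutual information between $\omega$ and the blocks in $H$ is at most $\mathsf H(\omega)$. The Donsker–Varadhan inequality therefore gives $\mathbb EY_{\phi_\omega}\le\mathsf H(\omega)+e$. The first claim follows because $N_RT=n\tau$. The second follows by optimizing $\alpha$, and is trivial if the optimum exceeds one. ∎

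**Proof of Proposition 1.** Let $W'$ be the final model after block $b$ is replaced by an independent copy. Then $|\eta_W-\eta_{W'}|\le2\sqrt\rho\cdot2C/K$, which is at most $\theta$ when $D\le1/(16\rho)$. In that case
$$\mathbb E\hat\pi_b(\eta_W\ge\theta/2)\le\mathbb E\hat\pi_b(\eta_{W'}\ge-\theta/2)=\mathbb E\pi_b(\eta_W\ge-\theta/2).$$
This proves the first claim. Here and in Appendix B we may now assume $D\gtrsim1$.

The function $\mathbf 1\{\eta_{Q(W)}\ge0\}$ lies between $\mathbf 1\{\eta_W\ge\theta/2\}$ and $\mathbf 1\{\eta_W\ge-\theta/2\}$. By (4), its index has $u\lesssim\Lambda K^2D$. Lemma 6, applied to all $KR$ blocks, bounds the gap by $c\Lambda\varepsilon$.

For a single block $b$, define
$$\tilde W_b=W_{\{b\}}+Q(W-W_{\{b\}}),\qquad \tilde F_b=\mathbf 1\{\eta_{\tilde W_b}\ge0\}. \tag{5}$$
The function $\tilde F_b$ lies between the same two indicators. By (3) and (4), its index $Q(W-W_{\{b\}})$ has $u\lesssim\Lambda D$. Lemma 6 bounds the contribution of $b$ by $c\Lambda\sqrt{D/n}=c\Lambda\sqrt{R/K}\,\varepsilon$. ∎

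## B. Proof of Theorem 2

It suffices to bound the average contribution of the $M$ blocks in one group. These blocks have a common window law $\pi$.

**Step 1: the contribution of the band.** Let $\beta=\mathbb E\pi(|\eta_W|\le\theta/8)$ and $F_b^\pm=\mathbf 1\{\eta_{\tilde W_b}\ge\pm\theta/3\}$. Since $|\eta_{\tilde W_b}-\eta_W|\le\theta/8$, the contribution of block $b$ is at most
$$\hat\pi_bF_b^+-\pi F_b^-=(\hat\pi_b-\pi)\tilde F_b+(\hat\pi_b-\pi)(F_b^+-\tilde F_b)-\pi(F_b^--F_b^+).$$
Apply Lemma 6 with $\alpha=1/2$ to the middle term. We have $|F_b^+-\tilde F_b|\le F_b^--F_b^+$ and $\mathbb E\pi(F_b^--F_b^+)\ge\beta$. The expected gap of the group is therefore at most
$$\frac1M\sum_b\mathbb E(\hat\pi_b-\pi)\tilde F_b-\frac\beta2+c\Lambda^2\frac Dn. \tag{6}$$

**Step 2: a gap in the frequencies.** The *frequency* of column $(j,a)$ is $\pi(x_j=a)$. Put $m_i=D\lambda^i$ for $0\le i\le\rho+1$, so that $m_{\rho+1}=DM$. The $\rho+1$ intervals $(1/m_{i+1},1/m_i]$, $0\le i\le\rho$, are disjoint. For each window, at least one of them contains the frequency of no column read by that window. Call the first such $i$ the *type* of the window.

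Fix $i$, and let $\mathbf 1_i$ be the indicator of type $i$. Call a column *heavy* if its frequency exceeds $1/m_i$, and *light* if its frequency is at most $1/m_{i+1}$. There are at most $\rho m_i$ heavy columns. A window of type $i$ reads only heavy and light columns.

**Step 3: approximation at each scale.** For a nonempty set $H$ of blocks of the group, let $\Delta_H$ equal $W-W_H$ on the heavy columns and zero elsewhere. Define
$$F_H=\mathbf 1\{\eta_{W_H+Q(\Delta_H)}\ge0\}.$$
Columns of $W$ and $W_H$ have norm at most $B$, so $\|\Delta_H\|^2\le4\rho m_iB^2$. With $\bar B=1+B/\theta$, (3) and (4) give
$$1+\mathsf H(Q(\Delta_H))\lesssim\Lambda\min\{|H|D,\ \bar B^2m_i\}. \tag{7}$$

Consider a window of type $i$ on which $F_H\ne\mathbf 1\{\eta_W\ge0\}$. Either $|\eta_W|\le\theta/8$, or the window reads a light column in which $W-W_H$ has an entry of magnitude greater than $\kappa$. There are at most $\|W-W_H\|^2/\kappa^2$ such columns. Hence
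$$\mathbb E\pi\big(\mathbf 1_i\,|F_H-\mathbf 1\{\eta_W\ge0\}|\big)\le\beta+\frac{c|H|D}{m_{i+1}}. \tag{8}$$
With $\tilde F_b$ in place of $F_H$, the left side is at most $\beta$.

**Step 4: telescoping.** Split the $M$ blocks recursively into nearly equal halves, down to singletons. Write $H^+$ for the parent of a set $H$ in this tree, so that $|H^+|\le3|H|$. At the root, put $F_{H^+}=0$. Then
$$\frac1M\sum_b(\hat\pi_b-\pi)(\mathbf 1_i\tilde F_b)=\frac1M\sum_b(\hat\pi_b-\pi)\big(\mathbf 1_i(\tilde F_b-F_{\{b\}})\big)+\sum_H\frac{|H|}M(\hat\pi_H-\pi)\big(\mathbf 1_i(F_H-F_{H^+})\big).$$
Summed over all types, the coefficients on the right add up to at most $U=(\rho+1)(\lceil\log_2M\rceil+2)\lesssim\Lambda$.

Each term has the form $(\hat\pi_H-\pi)\phi$ for a set $H$ of $h$ blocks. The function $\phi$ is determined by $W_H$ and $W_{H^+}$, which are independent of these blocks, and by an index consisting of at most two quantized matrices. By (7) and (8),
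$$\mathbb E\pi|\phi|\le2\beta+\frac{chD}{m_{i+1}},\qquad u\lesssim\Lambda\min\{hD,\bar B^2m_i\}.$$
For the terms containing $\tilde F_b$, the second bound uses $h=1$ and $D\le m_i$. At the root, the first bound uses $MD/m_{i+1}\ge1$.

Lemma 6 now bounds the expectation of each term by $2\alpha\beta+\alpha x+y/\alpha$, where
$$x=\frac{chD}{m_{i+1}},\qquad y=\frac{c\Lambda^2\min\{hD,\bar B^2m_i\}}{hn}.$$
Whatever the value of $h$, we have $xy\lesssim\Lambda^2\bar B^2D/(\lambda n)$ and $y\lesssim\Lambda^2D/n$. Choosing $\alpha=\min\{1/(4U),\sqrt{y/x}\}$ bounds the term by
$$\frac\beta{2U}+2\sqrt{xy}+4Uy .$$
The first term of (6) is thus at most $\beta/2+c\Lambda^2\bar B\sqrt{D/(\lambda n)}+c\Lambda^4D/n$. The two multiples of $\beta$ cancel, which proves the bound on $\mathrm{Gap}_2$.

**The case $\rho=1$.** Here $\lambda=\sqrt M$. Split the windows according to whether they read a column of frequency greater than $1/(D\lambda)$.

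On those that do, use the function $\mathbf 1\{\eta_W>0\}$. It is determined by naming, for each of at most $D\lambda$ columns, the unique target with positive margin, if there is one. Hence $u\lesssim\Lambda D\lambda$. Lemma 6, applied to all $M$ blocks, bounds this part of the gap by $c\Lambda\sqrt{D/(\lambda n)}$.

On the other windows, use $\tilde F_b$ from (5) and subtract $\mathbf 1\{\eta_{W_{\{b\}}}\ge0\}$. The subtracted function is independent of block $b$, so it contributes zero in expectation. The difference vanishes unless the window reads a nonzero column of $Q(W-W_{\{b\}})$. By (3), the expected $\pi$-mass of these windows is at most $cD/(D\lambda)$. Lemma 6 bounds this part by $c\Lambda\sqrt{D/(\lambda n)}+c\Lambda^2D/n$. Neither estimate involves $B$. ∎

## C. Two Lemmas for the Lower Bounds

### C.1 Recursive rounding

Consider a forest of $J$ complete $q$-ary trees of height $L$, with $m=Jq^L$ leaves. Leaves have height zero. Let $\operatorname{path}(j)$ consist of leaf $j$ and its ancestors.

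Given inputs $a_j\in[0,1]$ at the leaves, we assign to each node an *amplitude* $a_v\in[0,1]$ and a *gate* $w_v\in[0,1]$, working upward. Suppose the children of $v$ have amplitudes $a_1,\dots,a_q$. Let $P$ be the law on $\{0,1\}^q$ of independent bits with means $\sin^2a_i$.

Node $v$ has its own independent Poisson process on $\{0,1\}^q\times(0,\infty)$, whose intensity is counting measure times Lebesgue measure. Give each point $(z,y)$ the *score* $(1-y/P(z))_+$, taken to be zero if $P(z)=0$. Let $s_1\ge s_2$ be the two largest scores. For $v$ and its children $i$, set
$$a_v=\big(2(s_1-s_2)-1\big)_+,\qquad w_i=\operatorname{clip}\Big(2\max_{z_i=1}\text{score}-2\max_{z_i=0}\text{score}\Big).$$
For a root $v$, set $w_v=\mathbf 1\{u_v<\sin^2a_v\}$, where the $u_v$ are independent and uniform on $[0,1]$. We call the Poisson processes and the $u_v$ the *seeds*.

**Lemma 7.** *Let $f_j=\min_{v\in\operatorname{path}(j)}w_v$. There is an absolute constant $\gamma\in(0,1)$ such that:*

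1. *$f_j\in\{0,1\}$ and $\mathbb Ef_j=\gamma^L\sin^2a_j$.*
2. *Suppose two inputs $a,a'$ are processed with the same seeds. For an internal node $v$ and a child $i$, both $\mathbb E(a_v-a_v')^2$ and $\mathbb E(w_i-w_i')^2$ are at most $22\sum_{i'}\mathbb E(a_{i'}-a'_{i'})^2$, where $i'$ ranges over the children of $v$. For a root $v$, $\mathbb E(w_v-w_v')^2\le\mathbb E|a_v-a_v'|$.*

*Proof.* If $a_v>0$, then $s_1-s_2>1/2$. The gates of the children of $v$ are then exactly the bits of the label $z^*$ of the top-scoring point. Since $P(z^*)>0$, a child with gate one has positive amplitude. A root with gate one also has positive amplitude. Descending along a path, we therefore either meet a zero gate or find that all gates equal one. Thus $f_j\in\{0,1\}$, and $f_j$ is the product of the gates on the path.

Condition on the seeds below $v$. The number of points with positive score is Poisson with mean one. Their scores are independent and uniform, and their labels are independent of the scores and have law $P$. So $\gamma=\mathbb E\sin^2a_v$ is an absolute positive constant, and the conditional mean of $w_i\sin^2a_v$ is $\gamma\sin^2a_i$. Integrating out the seeds from the root downward proves part 1.

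For part 2, condition again on the seeds below $v$. Let $\Delta$ be the largest difference between the two scores of a point. Both $|a_v-a_v'|$ and $|w_i-w_i'|$ are at most $4\Delta$. Direct integration gives
$$\int_0^\infty\Big[\Big(1-\frac yp\Big)_+-\Big(1-\frac y{p'}\Big)_+\Big]^2dy=\frac{(p-p')^2}{3\max\{p,p'\}}\le\frac43\big(\sqrt p-\sqrt{p'}\big)^2 .$$
Bounding $\Delta^2$ by the sum of squared differences over all points, we get
$$\mathbb E\Delta^2\le\frac43\sum_z\big(\sqrt{P(z)}-\sqrt{P'(z)}\big)^2=\frac83\Big(1-\prod_i\cos(a_i-a_i')\Big)\le\frac43\sum_i(a_i-a_i')^2 .$$
This suffices because $64/3<22$. The claim for roots holds because $\sin^2$ is 1-Lipschitz. ∎

### C.2 Realization by non-expansive updates

**Lemma 8.** *Let $R\ge2$, and suppose each block $b$ in rounds $1,\dots,R-1$ determines a message $\xi_b$ in a finite set $\Xi$ with $|\Xi|\ge2$. Suppose $\mathcal W_p$ contains the ball of radius $C$ in a subspace $\mathcal U$ of dimension at least $c_0KR^4\log|\Xi|$, where $c_0$ is a large absolute constant. Let $\Phi$ map a set $\mathcal T$ of message tuples into $\mathcal W_p\cap\mathcal U^\perp$. Assume that*
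$$\|\Phi(\xi)-\Phi(\xi')\|^2\le\frac{C^2}{16}\min\Big\{1,\frac h{K^2}\Big\}$$
*whenever $\xi,\xi'\in\mathcal T$ differ in $h$ messages. Then some deterministic algorithm satisfying Assumption 1 outputs $\Phi(\xi)$ for every $\xi\in\mathcal T$. Each of its local updates is a projected gradient step of unit size on a convex 2-smooth objective.*

*Proof.* We use Corollary 1 of Taylor et al. (2017). It states that finitely many triples $(x_i,g_i,f_i)$ are the points, gradients and values of a convex $L$-smooth function if and only if
$$f_i\ge f_j+\langle g_j,x_i-x_j\rangle+\frac{\|g_i-g_j\|^2}{2L}\qquad\text{for all }i,j.$$

Suppose that every $y_i$ is orthogonal to every $x_j$, and that $\|y_i-y_j\|\le\|x_i-x_j\|$. The condition then holds with $g_i=x_i-y_i$, $f_i=\|x_i\|^2/2$ and $L=2$. So there is a convex 2-smooth $f$ such that $F=\mathrm{id}-\nabla f$ sends each $x_i$ to $y_i$. Such a map is 1-Lipschitz, by co-coercivity of $\nabla f$. Call it an *interpolating step*.

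We next embed the message histories in a bounded set. Put
$$\Psi(h)=\frac{C^2}4\big(1-e^{-h/K^2}\big),\qquad\alpha=1-\frac1{2R}.$$
As a function of two tuples at Hamming distance $h$, the kernel $e^{-h/K^2}$ is a product of positive semidefinite kernels. Hence the histories of the first $r$ rounds can be mapped to vectors of norm $C/\sqrt8$ with squared distances $\Psi(h)$.

By the Johnson–Lindenstrauss (1984) lemma, a linear map into dimension $O(KR^3\log|\Xi|)$ multiplies all these squared norms and distances by factors in $[\alpha,1]$. After rescaling, we obtain embeddings $\varphi_r$ with $\|\varphi_r\|\le C/2$ and
$$\alpha^{r+1}\Psi(h)\le\|\varphi_r-\varphi_r'\|^2\le\alpha^r\Psi(h).$$
Set $\varphi_0=0$. For each block $(k,r)$, also encode $\Xi$ by unit vectors $\chi_{k,r}(\cdot)$ at mutual distance at least one, in dimension $O(\log|\Xi|)$. Place all these embeddings and codes in mutually orthogonal subspaces of $\mathcal U$.

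Let $\Pi$ be the projection onto $\mathcal W_p$. In round $r<R$, client $k$ applies
$$W\mapsto\Pi\Big(F_{r-1}(W)+\tfrac C2\chi_{k,r}(\xi_{k,r})\Big).$$
Here $F_0=0$ is the gradient step for $\|W\|^2/2$, and the later $F_r$ are constructed inductively. Suppose that $F_{r-1}(\overline W^{(r-1)})=\varphi_{r-1}$. Then the projection is inactive, and
$$\overline W^{(r)}=\varphi_{r-1}+\frac C{2K}\sum_k\chi_{k,r}(\xi_{k,r}).$$
If two histories differ in $h_1$ messages before round $r$ and in $h_2$ messages of round $r$, then
$$\|\overline W^{(r)}-\overline W'^{(r)}\|^2\ge\alpha^r\Psi(h_1)+\frac{C^2h_2}{4K^2}\ge\alpha^r\Psi(h_1+h_2). \tag{9}$$
For $r<R-1$, there is therefore an interpolating step $F_r$ sending $\overline W^{(r)}$ to $\varphi_r$.

For $r=R-1$, we have $\alpha^r\ge1/2$, so the right side of (9) is at least $\frac{C^2}{16}\min\{1,(h_1+h_2)/K^2\}$. Hence an interpolating step $F_{R-1}$ sends $\overline W^{(R-1)}$ to $\Phi(\xi)$ for all $\xi\in\mathcal T$. In round $R$, every client applies $\Pi\circ F_{R-1}$. ∎

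## D. Proofs of Theorems 3 and 5

Each group receives its own copy of the forest of Appendix C.1. Put
$$\sigma^2=\frac{2(22q)^L}M,\qquad x=10\log(KNT).$$
We will choose $J,q,L$ so that
$$2\le m\le\frac{Mn}8,\qquad G(L+1)m\le\frac{K^2D}{1280},\qquad 2J(2q\sigma^2+\sigma)+(Lq+1)x\le\frac D{256}. \tag{10}$$
Under these conditions and $D\le n$, Steps 1–4 construct an algorithm with
$$\mathbb E\operatorname{gen}_\theta\ge c\,\gamma^L\sqrt{\frac m{Mn}}-(KNT)^{-3}. \tag{11}$$

**Step 1: the sources.** Each leaf $j$ has a *word*.

- For Theorem 3, $L=\rho-1$ and the nodes are tokens. The word lists $\operatorname{path}(j)$ from the root to the leaf.
- For Theorem 5, $G=1$ and the word is $(*,j)$, where $*$ is a fixed token. A common source is admissible for every value of $G$.

An *episode* consists of a separator $\circ$ followed by $s+1$ copies of the word of a uniformly random leaf, called its *label*. Choose $s$ as large as possible subject to the episode length $E$ being at most $\tau/8$. Since $\tau\ge24\rho$, we have $s\ge1$, $E\ge\tau/12\ge\rho$, and $E\le3\rho s$.

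A trajectory consists of $\lfloor T/E\rfloor$ independent episodes. The prompt and any remaining positions are filled with $\circ$. The law of the next token is determined by the time and the last $\rho$ tokens. Moreover $\bar d(E+\rho)=0$, so the mixing parameter is at most $4(E+\rho)\le\tau$. A block contains $n_0=N_R\lfloor T/E\rfloor$ episodes, and
$$n\le n_0\le12n,\qquad\frac1{6\rho}\le\frac{sn_0}{N_RT}\le1. \tag{12}$$

**Step 2: the models.** We turn the gates $w$ into a model $W(w)$. Reserve a token $\bot$ that never occurs, and set $W[\bot;1,a]=\theta$ for every token $a$ that can occur. The other nonzero entries are as follows.

- For Theorem 3, if node $v$ has height $\ell$ and root $o$, set
$$W[o;\ell+1,v]=2\theta(w_v-1)+2\theta\,\mathbf 1\{\ell=0\}.$$
- For Theorem 5, reserve a token $r_v$ that never occurs for each node $v$, and set
$$W[*;1,j]=3\theta,\qquad W[r_v;1,j]=2\theta\,\mathbf 1\{v\in\operatorname{path}(j)\},\qquad W[r_v;2,*]=2\theta(1-w_v).$$

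Call a position *scored* if it begins one of the last $s$ copies of the word in an episode. At an unscored position the target has logit zero, so the margin is at most $-\theta$. To check this, note that the target's row vanishes unless the target begins a word. At the start of the first copy, lag 1 holds $\circ$. In the first construction, each lag $i\ge2$ then holds either $\circ$ or a node of height $i-2$, and so contributes nothing.

Now consider a scored position with label $j$. In the first construction, the margin is $\theta-2\theta\sum_{v\in\operatorname{path}(j)}(1-w_v)$. In the second, it is $3\theta-(4\theta-2\theta f_j)$. In both cases it equals $\theta$ when $f_j=1$ and is at most $-\theta$ when $f_j=0$. With $\bar f=\frac1m\sum_jf_j$, the gap of $W(w)$ on a group is therefore exactly
$$\frac s{MN_RT}\sum_{\text{episodes}}\big(f_{\text{label}}-\bar f\big). \tag{13}$$

The columns have $\ell_2$ norm at most $3\theta$ in the first construction, and $\ell_\infty$ norm at most $3\theta$ in the second. There are at most $G(L+1)m$ nodes. Counting entries and using (10), we find
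$$\|W(w)\|^2\le20\,G(L+1)m\,\theta^2\le\frac{C^2}{64},\qquad\|W(w)-W(w')\|=2\theta\|w-w'\|. \tag{14}$$

**Step 3: stable gates.** Fix a group, and let $M'\in[M/2,M]$ be its number of blocks before round $R$. For each such block $b$, draw an independent Poisson variable $P_b$ with mean $n_0/4$. Let $Y_{b,j}$ count label $j$ among the first $P_b$ labels of the block. If $P_b>n_0$, extend the list with fictitious independent labels.

The counts $Y_{b,j}$ are independent Poisson variables. Their sum $Y_j=\sum_bY_{b,j}$ has mean $\nu=M'n_0/(4m)$, and $\nu\ge1$ by (10). Let $w$ be the gates obtained from the inputs
$$a_j=\operatorname{clip}\Big(\nu^{-1/2}\sum_b(Y_{b,j}-\mathbb EY_{b,j})\Big).$$
For a set $H$ of $h\ge1$ of these blocks, define $a_j^H$ by omitting the terms with $b\in H$. Let $w^H$ be the resulting gates, computed with the same seeds.

We have $\mathbb E(a_j-a_j^H)^2\le2h/M$. By Lemma 7, the amplitude of a node at height $\ell$ has mean squared change at most $(22q)^\ell\,2h/M$, and so does the gate of each of its children. Summing over the nodes gives
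$$\mathbb E\|w-w^H\|^2\le\sum_{\ell=1}^LJq^{L-\ell+1}(22q)^\ell\frac{2h}M+J\sigma\sqrt h\le J(2q\sigma^2+\sigma)h .$$

At each height below the roots, group the gates by their parent. Distinct parents use disjoint counts and seeds. The squared change $V$ at that height is thus a sum of independent variables in $[0,q]$. Hence $\mathbb Ee^{V/q}\le e^{2\mathbb EV/q}$, and $V\le2\mathbb EV+qhx$ except with probability $e^{-hx}$. The same holds for the root gates with $1$ in place of $q$. By (10), except with probability $(L+1)e^{-hx}$,
$$\|w-w^H\|^2\le\frac{Dh}{256}. \tag{15}$$

Let $\mathcal E_0$ be the event that $P_b\le n_0$ for all $b$. Let $\mathcal E\subseteq\mathcal E_0$ be the event that (15) also holds for all groups and all $H$. A group has at most $M^h$ sets of size $h$, and $\mathbb P(P_b>n_0)\le e^{-n_0/2}\le e^{-x}$. Since $L+1\le D\le NT$, a union bound gives
$$\zeta:=\mathbb P(\mathcal E^c)\le3KR(L+1)e^{-x}\le(KNT)^{-7}.$$

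Fix the seeds and the $P_b$, with $\mathcal E_0$ holding. Take the message of a block to be its list of labels, so that $\Xi=[m]^{n_0}$. Let $\mathcal T$ be the set of message tuples for which $\mathcal E$ holds, and put $\Phi=W(w)$.

Suppose two tuples in $\mathcal T$ differ on the set $H$ within a group. They share $w^H$, so their gates in that group are at squared distance at most $D|H|/64$. Summing over the groups and using (14) verifies the inequality required by Lemma 8.

For the subspace $\mathcal U$, use $I=\lceil C^2/\theta^2\rceil$ columns of tokens that never occur, and let each of them equal the same vector $y/\sqrt I$. Then $\mathcal U$ has dimension $d$ and is orthogonal to every $W(w)$. Its elements of norm at most $C$ have columns of norm at most $\theta$. The number of tokens and the dimension required are polynomial in $KNT$, so $d\ge(KNT)^{A_0}$ suffices.

Lemma 8 now supplies an algorithm that outputs $W(w)$ on $\mathcal E$. When $\mathcal E_0$ fails, use any admissible algorithm.

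**Step 4: the gap.** Episodes not counted in the $Y_j$ have labels independent of $w$, so they contribute zero in expectation to (13). Let $\Gamma$ be the average over the groups of
$$\frac s{MN_RT}\sum_jY_j(f_j-\bar f).$$
By (12), this expression is at most $\sum_bP_b/(Mn_0)$ in absolute value, so $\mathbb E\Gamma^2\le1$. Every gap lies in $[-1,1]$. Averaging over the data, the seeds and the $P_b$, we obtain
$$\mathbb E\operatorname{gen}_\theta\ge\mathbb E[\Gamma\mathbf 1_{\mathcal E_0}]-2\zeta\ge\mathbb E\Gamma-\sqrt\zeta-2\zeta\ge\mathbb E\Gamma-(KNT)^{-3}.$$

By Lemma 7 and the independence of the $Y_j$,
$$\mathbb E\sum_jY_j(f_j-\bar f)=\gamma^L(m-1)\sqrt\nu\;\mathbb E\big[X\sin^2(\operatorname{clip}X)\big],\qquad X=\frac{Y_1-\nu}{\sqrt\nu}.$$
The last expectation is positive and continuous in $\nu$. It has a positive limit as $\nu\to\infty$, by the central limit theorem and $\mathbb EX^2=1$. It is therefore bounded below by an absolute positive constant for $\nu\ge1$.

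Together with (12), this gives $\mathbb E\Gamma\gtrsim\gamma^L\sqrt{m/(Mn)}$. Some fixed value of the seeds and the $P_b$ does at least as well as the average. This proves (11) for a deterministic algorithm.

**Step 5: parameters for Theorem 3.** Take
$$L=\rho-1,\qquad q=\big\lfloor\min\{\lambda,(K^2/G)^{1/\rho}\}\big\rfloor,\qquad J=\lfloor c_1Dq\rfloor .$$
Since $q^{\rho+1}\le M$, we have $\sigma^2\le2\cdot22^L/q^2$. It follows that
$$J(2q\sigma^2+\sigma)\lesssim c_1D,\qquad m\le c_1D\min\{M/\lambda,K^2/G\},\qquad(Lq+1)x\le10\rho\lambda\log(KNT).$$
So (10) holds if $c_1=c_1(\rho)$ is small and $A=A(\rho)$ is then large. Also $m\gtrsim D\min\{M/\lambda,K^2/G\}$, which gives
$$\frac m{Mn}\gtrsim\min\Big\{\frac D{\lambda n},\frac{KD}{Rn}\Big\}=\psi^2\varepsilon^2 .$$
The first term of (11) is at least $c(KNT)^{-1/2}$. It absorbs the second because $KNT\ge D\ge A$. This proves Theorem 3. ∎

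**Step 6: parameters for Theorem 5.** Here $G=1$ and $M=KR$. Choose an integer $q$ with $\delta\log q\ge2\log(\sqrt{22}/\gamma)$. Let $L$ be the largest integer with $(22q)^L\le\min\{M,K^2\}$, and put $J=\lfloor c_1D/q\rfloor$. Then
$$\sigma^2\le2,\qquad L\le\log K,\qquad(L+1)m\le J(22q)^L\le c_1D\min\{M,K^2\}.$$
So (10) holds if $c_1$ is a small absolute constant and $A'$ is large.

The maximality of $L$ gives $q^L\ge\min\{M,K^2\}/(22^{L+1}q)$. Since $L\le2\log K/\log q$, the choice of $q$ gives $(\gamma/\sqrt{22})^L\ge K^{-\delta}$. Therefore
$$\gamma^L\sqrt{\frac m{Mn}}\gtrsim\frac{K^{-\delta}}q\sqrt{\frac Dn\min\Big\{1,\frac KR\Big\}}=\frac{K^{-\delta}}q\min\{1,\sqrt{R/K}\}\,\varepsilon .$$
The first term of (11) is at least $c(KNT)^{-3/2}$, so it absorbs the second when $A'$ is large. This proves Theorem 5. ∎
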